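# Near-Optimal Trimming of Low Multi-Rank Tensors above a Sharp Incoherence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how well one can compute the nearest $\mu$-incoherent tensor of a given multi-rank under the transformed t-SVD. Consider complex $n\times n\times q$ tensors with target tubal rank $r$, and normalize incoherence so that $\mu\ge1$. We show that the problem has hidden convexity when $\mu\ge n/(n-r+1)$. In this range, a semidefinite program and a finite rounding step give the exact Frobenius projection of any tensor of the target multi-rank, if incoherence is imposed on one side. With both sides constrained, they give an error within a factor $\sqrt2$ of the optimum, or $2$ for arbitrary inputs, without enlarging $\mu$. The threshold is asymptotically sharp. For fixed rational $\rho=r/n<1/2$ and $1<\mu<1/(1-\rho)$, the distance is NP-hard to approximate even within an exponential factor, already for matrices. We also give a fast method that slightly enlarges $\mu$, as existing trimming does, but whose error is independent of the condition number.

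## 1. Introduction

Videos and hyperspectral images are three-way tensors whose frontal slices are often nearly low-rank after a unitary transformation of the tubes. The transformed t-SVD (Kilmer & Martin, 2011; Kernfeld et al., 2015) describes this structure by the multi-rank. Guarantees for tensor completion and tensor robust PCA (RPCA) need a second property, incoherence (Zhang & Aeron, 2017).

The projection onto low multi-rank tensors is the truncated t-SVD (Kilmer et al., 2021). Incoherence is harder to impose. It is a nonconvex constraint on the singular subspaces, and it couples the slices, which share one budget in each row.

The tensor RPCA algorithm EAPT of Qiu et al. (2022) therefore uses a substitute called Trim, which shrinks the heavy rows of the singular tensors. Its guarantee needs an input close to the ground truth, enlarges $\mu$, and multiplies the error by the condition number $\kappa$. This raises a natural question: **what is the best Trim that can be computed in polynomial time?**

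*Table 1.* Comparison of trimming methods. The input $\mathcal X$ and the $\mu$-incoherent tensor $\mathcal L$ have multi-rank $\mathbf r$, and $s=\sum_kr_k$. The factors bound $\|\tilde{\mathcal X}-\mathcal L\|/\|\mathcal X-\mathcal L\|$. "Near" is the closeness hypothesis of Qiu et al. ETrim needs Assumption 5.1, and its spectral version needs Assumption 5.2.

| method | output level | Frobenius factor | spectral factor |
|---|---|---|---|
| Trim (Qiu et al., 2022) | $(10/9)^2\mu$ if near | $8\kappa$ if near | $8\kappa\sqrt{2s}$ if near |
| FTrim, $\theta=1/10$ | $(10/9)^2\mu$ | $2.01$ if near, $16$ always | not analyzed |
| ETrim | $\mu$ | $2.01$ if near, $1+\sqrt2$ always | $1+\sqrt2$ always |

We propose two algorithms, ETrim (exact level) and FTrim (fast). Our contributions are the following.

- For $\mu\ge n/(n-r+1)$, we determine the convex hull of the incoherent orthonormal tensors. This yields ETrim, a constant-factor projection that preserves $\mu$ exactly.
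- Below this threshold, in the regime $r=\rho n$ stated above, we prove that no constant factor is achievable unless P = NP.
- For every $\mu$, FTrim removes $\kappa$ and the closeness hypothesis from the Frobenius guarantee. It costs as much as Trim, plus one scalar equation per row.

**Notations.** Calligraphic letters denote tensors. The unitary transformation $\Phi$ is arbitrary and fixed. We write $X_k$ for the $k$-th frontal slice of the transformed tensor $\Phi[\mathcal X]$, and $X$ for the block-diagonal matrix with blocks $X_k$. The Frobenius and spectral norms of $\mathcal X$ are $\|X\|_F$ and $\|X\|_2$. The corresponding distances are $d_F$ and $d_2$. The smallest nonzero singular value of $X$ is $\sigma(\mathcal X)$.

## 2. Preliminaries

The multi-rank of $\mathcal X$ is the vector $(\operatorname{rank}X_k)_k$. Fix a nonzero target $\mathbf r=(r_1,\dots,r_q)$ and a level $\mu\ge1$, and put
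$$r=\max_kr_k,\qquad s=\sum_kr_k,\qquad \ell=\mu s/n .$$
For a tuple $\mathcal U=(U_k)$ with $U_k\in\mathbb C^{n\times r_k}$, the leverage of row $i$ is $\operatorname{lev}_i(\mathcal U)=\sum_k\|e_i^HU_k\|^2$.

**Definition 2.1.** The incoherent orthonormal tensors and their convex relaxation are
$$\mathbb O_\mu=\{\mathcal U:\ U_k^HU_k=I,\ \operatorname{lev}_i(\mathcal U)\le\ell\ \text{ for all }k,i\},$$
$$\mathbb B_\mu=\{\mathcal U:\ U_k^HU_k\preceq I,\ \operatorname{lev}_i(\mathcal U)\le\ell\ \text{ for all }k,i\}.$$
Row $i$ is *saturated* if $\operatorname{lev}_i(\mathcal U)=\ell$, and *free* if $\operatorname{lev}_i(\mathcal U)<\ell$.

**Definition 2.2.** A tensor $\mathcal L$ of multi-rank at most $\mathbf r$ belongs to $\mathbb L_\mu^{\rm col}$ if the orthogonal projections $P_k$ onto the column spaces of $L_k$ satisfy $\sum_k(P_k)_{ii}\le\ell$ for all $i$. It belongs to $\mathbb L_\mu$ if both $\mathcal L$ and $\mathcal L^H$ belong to $\mathbb L_\mu^{\rm col}$.

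Both sets are closed. For multi-rank exactly $\mathbf r$, membership in $\mathbb L_\mu$ is Assumption 5.1 of Qiu et al. (2022), whose parameter is $q$ times ours.

## 3. Related Work

Shrinking rows and orthonormalizing again goes back to Keshavan et al. (2010). Wei et al. (2020) proved the $8\kappa$ bound for matrices, and Cai et al. (2019) used it for RPCA. Qiu et al. (2022, Lemmas D.9 and D.10) extended it to tensors. Their Frobenius bound assumes
$$\|\mathcal X-\mathcal L\|_F\le\sigma(\mathcal L)/(10\sqrt2).\tag{1}$$

Other methods constrain a surrogate. Chen & Wainwright (2015) bound the rows of the factors. The scaled projection of Tong et al. (2021), carried over to the t-SVD by Wu (2025), bounds the rows of their product. Converting these bounds into incoherence of the singular subspaces again involves $\kappa$. Hardt (2014) adds noise before orthonormalization, with a loss in the incoherence level. Cohen et al. (2015) meet prescribed leverage bounds by reweighting rows, but do not minimize the distance.

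The endpoint $\mu=1$ is related to the Paulsen problem (Kwok et al., 2018; Hamilton & Moitra, 2019; Ramachandran, 2021). That work bounds the worst-case distance to an equal-norm Parseval frame. We instead compete with the nearest point for each input, including its singular values.

Our rounding uses a familiar idea: move along a line and freeze the constraints that become tight (Beck & Fiala, 1981; Pataki, 1998). For PCA with $n$ general linear constraints, such arguments give rank $r+O(\sqrt n)$ (Tantipongpipat et al., 2019). To our knowledge, exactness for leverage constraints and the accompanying complexity threshold are new even for $q=1$.

## 4. Trimming Algorithms

### 4.1. Trimming at the Exact Level

A QR step can push rows back above their budget. Algorithm 1 avoids this by restoring orthonormality through the free rows only.

**Algorithm 1** Incoherent orthonormalization

*Require:* $\mathcal U\in\mathbb B_\mu$ and a convex function $f$.

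1. Multiply each $U_k$ on the right by a unitary matrix so that its columns are orthogonal. Undo this rotation when evaluating $f$ and when returning.
2. **While** some $U_k$ has a column $u$ with $\|u\|<1$:
   - Choose $r$ free rows, and a vector $g\ne0$ supported on them and orthogonal to the other columns of $U_k$.
   - Find the interval of real $t$ for which replacing $u$ by $u+tg$ stays in $\mathbb B_\mu$.
   - Move to the endpoint with the larger value of $f$.
3. **Return** $\mathcal U$.

Given $\mathcal X$ of multi-rank at most $\mathbf r$, the *preserving variant* uses $2r$ free rows, also requires $X_k^Hg=0$, and takes either endpoint.

We obtain the starting point from the semidefinite program
$$\min_P\ \operatorname{tr}\big(X^H(I-P)X\big)\quad\text{subject to}\quad 0\preceq P_k\preceq I,\quad\sum_k(P_k)_{ii}\le\ell .\tag{2}$$

**Algorithm 2** ETrim

1. Let $\mathcal X'$ be the t-SVD of $\mathcal X$ truncated to multi-rank $\mathbf r$. Solve (2) for $\mathcal X'$.
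2. Choose $W_k\in\mathbb C^{n\times r_k}$ with orthonormal columns whose span contains the range of $P_k^{1/2}X'_k$. Set $U_k=P_k^{1/2}W_k$.
3. Update $\mathcal U$ by Algorithm 1 with $f(\mathcal U)=\|X'^HU\|_F^2$.
4. Repeat with $\mathcal X^H$ to obtain $\mathcal V$.
5. **Return** $\tilde{\mathcal X}$, where $\tilde X=UU^HXVV^H$.

The *spectral version* replaces the trace in (2) by the largest eigenvalue and uses the preserving variant with $\mathcal X'$.

### 4.2. Speedup with a Small Loss in Incoherence

Trim shrinks all singular directions of a row equally, so it may disturb a large component in order to repair a small one. FTrim shrinks the small components more strongly and needs no semidefinite program.

**Algorithm 3** FTrim

*Require:* $\mathcal X$ of multi-rank at most $\mathbf r$, with compact SVDs $X_k=Z_k\Sigma_kY_k^H$, and $\theta\in(0,1)$.

1. Set $A_k(i,j)=Z_k(i,j)\,\sigma_{kj}^2/(\sigma_{kj}^2+\lambda_i)$. Here $\sigma_{kj}=\Sigma_k(j,j)$, and $\lambda_i\ge0$ is the least value for which $\operatorname{lev}_i(\mathcal A)\le\ell$.
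2. Put $R=Z-A$. Let $\Pi$ be the spectral projection of $R^HR$ onto $[0,\theta^2]$.
3. Let $P$ be the orthogonal projection onto the range of $A\Pi$.
4. Repeat with $\mathcal X^H$ to obtain $Q$.
5. **Return** $\tilde{\mathcal X}$, where $\tilde X=PXQ$.

In factored form, this takes $O(nsr)$ operations plus $2n$ monotone scalar equations. One evaluation of such an equation costs $O(s)$.

## 5. Theoretical Guarantees

All proofs are in Appendix A. We use two assumptions.

**Assumption 5.1.** $\mu\ge n/(n-r+1)$.

**Assumption 5.2.** $n\ge2r$ and $\mu\ge n/(n-2r+1)$.

Both hold if $\mu\ge2$ and $r\le n/4$. The first always holds at tubal rank one.

**Theorem 5.3 (Hidden convexity).** *Under Assumption 5.1,*
$$\operatorname{conv}\mathbb O_\mu=\mathbb B_\mu .$$
*Algorithm 1 reaches $\mathbb O_\mu$ in at most $n+s$ steps without decreasing $f$. Under Assumption 5.2, the preserving variant reaches $\mathbb O_\mu$ in at most $n+s$ steps without changing $X^HU$.*

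*Conversely, if $q=1$, $n\ge2r-1$ and $1\le\mu<n/(n-r+1)$, then $\operatorname{conv}\mathbb O_\mu\ne\mathbb B_\mu$.*

**Theorem 5.4 (Guarantee of Algorithm 2).** *Let Assumption 5.1 hold and put $d=d_F(\mathcal X,\mathbb L_\mu)$. ETrim returns $\tilde{\mathcal X}\in\mathbb L_\mu$ with $\|\mathcal X-\tilde{\mathcal X}\|_F\le2d$. If $\mathcal X\ne0$ has multi-rank at most $\mathbf r$, then moreover:*

*(a) $UU^HX$ is a nearest point of $\mathbb L_\mu^{\rm col}$, and the value of (2) is $d_F(\mathcal X,\mathbb L_\mu^{\rm col})^2$;*

*(b) $\|\mathcal X-\tilde{\mathcal X}\|_F\le d\sqrt{1+\min\{1,\,d^2/\sigma(\mathcal X)^2\}}$.*

*Under Assumption 5.2, the spectral version satisfies the same statements in the spectral norm, with the factor $\sqrt2$ in (b).*

We describe the algorithms in exact arithmetic with exact SVDs. Solving (2) to additive accuracy $\epsilon$ adds at most $2\epsilon$ to the squared error bounds. The feasible set of (2) is bounded and contains an explicit ball. Hence, for rational transformed slices, its value can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$ (Grötschel et al., 1988).

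The next theorem shows that the threshold limits every polynomial-time method, unless P = NP.

**Theorem 5.5 (Hardness below the threshold).** *Fix rationals $0<\rho<1/2$ and $1<\mu<1/(1-\rho)$. Let $q=1$ and $r=\rho n$. Given a rank-$r$ matrix $X$ with rational real and imaginary parts, it is NP-hard to distinguish*
$$d_F(X,\mathbb L_\mu)\le2^{-n}\qquad\text{from}\qquad d_2(X,\mathbb L_\mu^{\rm col})\ge1/4 .$$

For $\mu\ge1/(1-\rho)$, Assumption 5.1 holds and (2) distinguishes the two cases. The transition is therefore exactly at $1/(1-\rho)$. The hard instances are exponentially ill-conditioned, so the theorem does not exclude factors that depend on $\kappa$.

Even above the threshold, the factor in Theorem 5.4(b) cannot always be $1$ unless P = NP.

**Proposition 5.6.** *Let $\mu=2$ and $\mathbf r=(1,\dots,1)$, with $q$ part of the input. Given the rational transformed slices of a tensor of multi-rank $\mathbf r$, it is NP-hard to compute $d_F(\mathcal X,\mathbb L_\mu)^2$ with additive error less than $1/12$.*

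FTrim needs neither assumption, because it may enlarge $\mu$.

**Theorem 5.7 (Guarantee of Algorithm 3).** *Let $\mathcal X\ne0$ have multi-rank at most $\mathbf r$, and put $d=d_F(\mathcal X,\mathbb L_\mu)$. FTrim returns $\tilde{\mathcal X}\in\mathbb L_{\mu/(1-\theta)^2}$ with*
$$\|\mathcal X-\tilde{\mathcal X}\|_F\le\sqrt{2+2\theta^{-2}}\;d .$$
*If $d\le\theta\sigma(\mathcal X)$, the factor improves to $\sqrt{1+\theta^2}$.*

Under (1), Weyl's inequality gives $\sigma(\mathcal X)\ge13\|\mathcal X-\mathcal L\|_F\ge13d$. Our entries in Table 1 then follow from the triangle inequality.

Finally, Algorithm 1 alone gives a sharp bound of Paulsen type.

**Corollary 5.8.** *Let $U^HU=I$ and $\ell_i=\operatorname{lev}_i(\mathcal U)$. Under Assumption 5.1,*
$$d_F(\mathcal U,\mathbb O_\mu)^2\le2\sum_i\big(\ell_i-\sqrt{\ell\ell_i}\big)_+,$$
*with equality if every nonzero $\ell_i$ is at least $\ell$. If Assumption 5.2 holds and all $\ell_i\le(1+\epsilon)\ell$ for some $\epsilon\ge0$, then some $\mathcal U'\in\mathbb O_\mu$ satisfies $U^HU'=(1+\epsilon)^{-1/2}I$.*

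In the second statement, every principal angle has squared sine $\epsilon/(1+\epsilon)$. For $r>1$, the corollary does not reach the level $\mu=1$ of the Paulsen problem.

## 6. An Example

The dependence of the original Trim on $\kappa$ is real. Take $q=1$ and $r=2$, and let $m=n/\mu$ be a multiple of four. Let $u_1,u_2,w$ be orthonormal, with entries $\pm m^{-1/2}$ on the first $m$ rows. For $\kappa>1$ and small $t>0$, put
$$L=\kappa u_1u_1^H+u_2u_2^H,\qquad X=\kappa u_1u_1^H+(u_2\cos t+w\sin t)u_2^H .$$
Then $L\in\mathbb L_\mu$ and $\|X-L\|_F=t+O(t^3)$.

Half of the first $m$ rows of $X$ have leverage $(2+\sin2t)/m$. Trim multiplies them by $1-t/2+O(t^2)$ and changes nothing else. Applying its output minus $L$ to $u_1$ shows that its error factor is at least $\kappa/\sqrt8-o(1)$ as $t\to0$. Both of our methods have factor at most $2.01$ on this input.

## 7. Conclusion

For $\mu\ge n/(n-r+1)$, the nearest incoherent tensor of a given multi-rank can be approximated within a small absolute factor at the exact level $\mu$. This threshold is sharp for the convex hull, and asymptotically sharp for polynomial-time approximation.

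The analysis of EAPT squares the spectral factor of Trim, which produces $128s\kappa^2$ (Qiu et al., 2022, Lemma D.15). The spectral version of ETrim reduces that factor to less than $6$. We do not derive a new recovery theorem here. The best two-sided constant remains open, as does the complexity of spectral trimming between Assumptions 5.1 and 5.2.

## A. Proofs

### A.1. A Basic Lemma

In either norm, let $d$ be the distance from $\mathcal X$ to $\mathbb L_\mu$. Let $d_{\rm col}$ and $d_{\rm row}$ be the distances from $\mathcal X$ and $\mathcal X^H$ to $\mathbb L_\mu^{\rm col}$. Clearly $d_{\rm col},d_{\rm row}\le d$.

**Lemma A.1.** *For orthogonal projections $P,Q$ and either norm,*
$$\|X-PXQ\|^2\le\|(I-P)X\|^2+\|X(I-Q)\|^2.\tag{3}$$
*For $\mathcal X\neq0$ and the Frobenius norm,*
$$d_{\rm col}^2+d_{\rm row}^2\le d^2+d^4/\sigma(\mathcal X)^2.\tag{4}$$

*Proof.* The two summands in $X-PXQ=(I-P)X+PX(I-Q)$ have orthogonal column spaces. This gives (3).

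For (4), let $P,Q$ be the column and row projections of a nearest point of $\mathbb L_\mu$. Put $a=\|(I-P)X\|_F$ and $b=\|X(I-Q)\|_F$. Then $d_{\rm col}\le a\le d$ and $d_{\rm row}\le b\le d$. Also,
$$d^2\ge\|X-PXQ\|_F^2=a^2+b^2-\|(I-P)X(I-Q)\|_F^2 .$$
Writing $X=XX^+X$ bounds the last norm by $ab/\sigma(\mathcal X)$. ∎

### A.2. Proof of Theorem 5.3

**The step is defined.** Suppose that some column has norm below one. The total leverage is then less than $s$, and $s\le(n-r+1)\ell$ by Assumption 5.1. Hence at most $n-r$ rows are saturated, and $r$ free rows exist. The vector $g$ has $r$ unknown entries and must satisfy $r_k-1<r$ homogeneous equations, so it exists.

Replacing $u$ by $u+tg$ keeps the columns orthogonal. The result lies in $\mathbb B_\mu$ exactly when $\|u+tg\|\le1$ and the chosen rows have leverage at most $\ell$. These convex constraints are strict at $t=0$. They therefore define a compact interval with $0$ in its interior.

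**Termination.** At either endpoint, the column becomes a unit vector or a new row becomes saturated. Unit columns and saturated rows are never changed again. Thus every sequence of endpoint choices reaches $\mathbb O_\mu$ within $n+s$ steps.

The current point is a convex combination of the two endpoints. One endpoint therefore does not decrease $f$. Following both endpoints at every step writes the initial point as a convex combination of points of $\mathbb O_\mu$. Since $\mathbb B_\mu$ is convex and contains $\mathbb O_\mu$, the hull identity follows.

Under Assumption 5.2, the same count gives $2r$ free rows. The preserving variant imposes at most $2r_k-1$ independent equations on $g$, so the same proof applies. The condition $X_k^Hg=0$ keeps $X^HU$ fixed.

**The converse.** The hypotheses force $r\ge2$. Put $m=n-r+1\ge r$, so that $\ell<r/m\le1$. The function $\tau(\delta)=m\ell-(r-1)(1-\delta)$ satisfies $\tau(0)<1\le\tau(\ell)$. Choose $\delta\in(0,\ell)$ with $\tau=\tau(\delta)\in[0,1)$.

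Let $F$ consist of $r$ columns of the unitary $m$-point DFT matrix, and set
$$U=\begin{bmatrix}\big[\sqrt\delta\,I_{r-1}\ \ \ 0\big]\\ F\operatorname{diag}(\sqrt{1-\delta},\dots,\sqrt{1-\delta},\sqrt\tau)\end{bmatrix}\in\mathbb B_\mu\setminus\mathbb O_\mu .$$
Its last $m$ rows are saturated, and its first $r-1$ columns are unit vectors.

Suppose $U\pm\Delta\in\mathbb B_\mu$. Strict convexity of the Euclidean norm makes $\Delta$ vanish on those rows and columns. In a contraction, a unit column is orthogonal to every other column. Since $\delta>0$, this forces the remaining entries of $\Delta$ to vanish. Thus $U$ is an extreme point of $\mathbb B_\mu$, and so $U\notin\operatorname{conv}\mathbb O_\mu$. ∎

### A.3. Proof of Theorem 5.4

First let $\mathcal X$ have multi-rank at most $\mathbf r$. The column projection $P^*$ of any $\mathcal L\in\mathbb L_\mu^{\rm col}$ is feasible for (2), and $\|X-L\|\ge\|(I-P^*)X\|$. Hence the value of (2) is at most $d_{\rm col}^2$, in either version.

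Conversely, let $P$ be feasible. Step 2 of Algorithm 2 is possible because $\operatorname{rank}X_k\le r_k$. It gives
$$UU^H=P^{1/2}WW^HP^{1/2}\preceq P,\qquad X^HUU^HX=X^HPX .$$
In particular, $\mathcal U\in\mathbb B_\mu$. By Theorem 5.3, step 3 moves it into $\mathbb O_\mu$ without decreasing $\|X^HU\|_F^2$. Afterwards $UU^HX\in\mathbb L_\mu^{\rm col}$, and
$$\|X-UU^HX\|_F^2=\|X\|_F^2-\|X^HU\|_F^2\le\operatorname{tr}\big(X^H(I-P)X\big).$$
The preserving variant gives instead $X^H(I-UU^H)X=X^H(I-P)X$. This proves (a) in both norms. Part (b) follows from Lemma A.1 and $d_{\rm col},d_{\rm row}\le d$.

Now let $\mathcal X$ be arbitrary, and let $P^*$ be the column projection of a nearest point of $\mathbb L_\mu$. We have
$$XX^H=X'X'^H+(X-X')(X-X')^H,$$
and $\|X-X'\|\le d$ by the Eckart–Young–Mirsky theorem in each slice. Applying (a) to $\mathcal X'$ gives, in either norm,
$$\|(I-UU^H)X\|^2\le\|(I-P^*)X'\|^2+d^2\le\|(I-P^*)X\|^2+d^2\le2d^2 .$$
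The same bound holds on the right, so (3) gives an error of at most $2d$. The output lies in $\mathbb L_\mu$ because $\mathcal U,\mathcal V\in\mathbb O_\mu$. ∎

### A.4. Proof of Theorem 5.5

We reduce from the NP-complete problem Partition (Garey & Johnson, 1979): given positive integers $a_1,\dots,a_N$, decide whether $\sum_j\pm a_j=0$ for some choice of signs. Implicit constants depend only on $\rho$ and $\mu$. A vector is *unimodular* if all its entries have modulus one.

**(i) A subspace encoding Partition.** Put $h=2N+1$ and $a=\sum_ja_j$. Let $K\subset\mathbb C^h$ be the $N$-dimensional space of vectors $y=(y_0,y_1,\dots,y_N,y'_1,\dots,y'_N)$ with
$$\sum_{j=1}^Na_jy_j=0,\qquad 3y_0+4\mathrm iy_j-5y'_j=0\quad(1\le j\le N).$$
A solution of Partition gives a unimodular vector in $K$ with $y_0=1$.

Conversely, suppose that a unimodular $y$ satisfies every equation with error below $1/(1+a)$. Rotate it so that $y_0=1$. Since $|3+4\mathrm iy_j|^2=25-24\operatorname{Im}y_j$, we get $|\operatorname{Im}y_j|<1/(2+2a)$. Thus $y_j$ is within $1/(1+a)$ of a sign $\varepsilon_j$. The integer $\sum_ja_j\varepsilon_j$ then has modulus below one, so it vanishes.

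Each equation has a coefficient vector of norm at most $8+a$. In a no-instance, every unimodular $y$ therefore satisfies
$$\operatorname{dist}(y,K)\ge\gamma:=\frac1{(1+a)(8+a)}.\tag{5}$$
Use Gram–Schmidt to obtain a unitary matrix $[O_1\ O_2]$ whose last $N$ columns $O_2$ span $K$.

**(ii) Parameters.** Here $\ell=\mu\rho$. The hypotheses imply
$$\delta_0:=\ell-(\mu-1)>0,\qquad \ell+\delta_0=1-\mu(1-2\rho)<1 .$$
Choose $n=O(h)$ so that $r=\rho n$ is an integer and $n/h$ exceeds a sufficiently large constant. Put
$$n_0=\lceil1/\ell\rceil,\qquad p=r-n_0-N-1,\qquad m=n-r-N,$$
$$\eta=2^{-4n},\qquad\delta=\ell-\frac{(\mu-1)r+\eta}{p}.$$
Let $\tau^2$ be the smaller root of $h\tau^2(\ell-\tau^2)=\eta\delta$, with $\tau>0$, and set
$$\ell'=\ell-\tau^2,\qquad\omega=1-\eta-h\tau^2,\qquad\beta=\frac{n_0\ell-\omega}{n_0-1}.$$
Our choice of $n$ ensures $p\ge N$ and $m\ge r$. It also ensures
$$\delta_0/2\le\delta\le\delta_0,\qquad\delta+\eta\le\ell,\qquad\eta\delta\le h\tau^2\le2\eta,\qquad0\le\beta\le1 .$$

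**(iii) The matrix.** Split the rows into groups $I_0,I_1,I_2,I_3$ of sizes $n_0,h,p,m$. Let $F_0$ consist of the nonconstant columns of the unitary $n_0$-point DFT matrix. On $I_0\cup I_1\cup I_2$, define
$$G=\begin{bmatrix}\sqrt\beta F_0&0&0&0\\0&\sqrt{\ell'}O_1&\sqrt{\ell'}O_2&0\\0&0&\sqrt\delta I_N&0\\0&0&0&\sqrt\delta I_{p-N}\end{bmatrix}.$$
It has $r-1$ orthogonal columns of norm at most one, and
$$\|G\|_F^2=(n_0\ell-\omega)+h\ell'+p\delta=r-1-m\ell .$$

Let $F_3$ consist of $r-1$ columns of the unitary $m$-point DFT matrix, and put
$$E=\begin{bmatrix}G\\F_3(I-G^HG)^{1/2}\end{bmatrix}.$$
Then $E^HE=I$. Since $G^HG$ is diagonal, the squared row norms of $E$ on the four groups are
$$\ell-\omega/n_0,\qquad\ell-\tau^2,\qquad\delta,\qquad\ell.\tag{6}$$

Let $x$ be the normalized indicator of $I_0$, so that $E^Hx=0$. Let $V$ consist of $r$ columns of the unitary $n$-point DFT matrix. Define
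$$X=[ME\ \ x]\,V^H,$$
where $M$ is an integer within a constant factor of $Cn/(\gamma^2\tau^4)$ and $C$ is a sufficiently large constant. The bit length of $M$ is polynomial in the input length.

**(iv) Yes-instances.** Let $y\in K$ be unimodular. Define $v$ to be $\sqrt\omega\,x$ on $I_0$, $\tau y$ on $I_1$, and $-\tau\sqrt{\ell'/\delta}\,O_2^Hy$ on the first $N$ rows of $I_2$. Its other entries are zero.

The three parts have squared norms $\omega$, $h\tau^2$ and $\eta$. Thus $\|v\|=1$, and direct multiplication gives $E^Hv=0$. By (6), $[E\ v]\in\mathbb O_\mu$. Also $V\in\mathbb O_\mu$, so $[ME\ \ v]V^H\in\mathbb L_\mu$. Hence
$$d_F(X,\mathbb L_\mu)^2\le\|v-x\|^2=2-2\sqrt\omega\le6\eta .$$

**(v) No-instances.** Suppose $L\in\mathbb L_\mu^{\rm col}$ and $\|X-L\|_2\le1/2$. The $r$-th singular value of $X$ is $1$, so $L$ has rank $r$. Let $P$ be its column projection, and choose a unit vector $v$ in the range of $P$ with $E^Hv=0$. Then
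$$vv^H+PEE^HP\preceq P,\qquad\|E-PE\|_2\le1/(2M).$$
Consequently $|v_i|^2\le\ell-\|e_i^HE\|^2+1/M$ for every $i$.

Write $v^{(j)}$ for the restriction of $v$ to $I_j$, and put $\zeta=\sqrt{n/M}$. By (6),
$$\|v^{(0)}\|^2\le\omega+\zeta^2,\qquad|v_i|^2\le\tau^2+\zeta^2/n\ \ (i\in I_1),\qquad\|v^{(3)}\|\le\zeta.\tag{7}$$
The rows in $I_3$ contribute a vector of norm at most $\zeta$ to $E^Hv=0$. The block form of $G$ therefore gives
$$\|O_1^Hv^{(1)}\|=O(\zeta),\qquad\|v^{(2)}\|\le\sqrt{\ell'/\delta}\,\|v^{(1)}\|+O(\zeta).$$

Adding the four squared norms yields
$$1\le\omega+(1+\ell'/\delta)\|v^{(1)}\|^2+O(\zeta).$$
Since $1-\omega=(1+\ell'/\delta)h\tau^2$, we obtain $\|v^{(1)}\|^2\ge h\tau^2-O(\zeta)$. Together with (7), this gives
$$\sum_{i\in I_1}\big||v_i|^2-\tau^2\big|=O(\zeta).$$

Thus $v^{(1)}/\tau$ is within $O(\zeta/\tau^2)$ of a unimodular vector $y$, and
$$\operatorname{dist}(y,K)=\|O_1^Hy\|=O(\zeta/\tau^2)=O(\gamma/\sqrt C).$$
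For large $C$, this contradicts (5). Hence $d_2(X,\mathbb L_\mu^{\rm col})\ge1/2$.

**(vi) Rounding.** The entries of $[ME\ \ x]$ and $V$ are explicit expressions in rationals, square roots and roots of unity. In polynomial time, round both factors so that their product changes by at most $2^{-2n}$ in the Frobenius norm. The rank remains $r$, and every distance changes by at most $2^{-2n}$. The stated gap follows. ∎

### A.5. Proof of Proposition 5.6

We reduce from the NP-complete problem Exact Cover by 3-Sets (Garey & Johnson, 1979): given triples $S_1,\dots,S_q$ with union $\{1,\dots,3m\}$, decide whether $m$ of them are pairwise disjoint.

Take $n=6q$, so that $\ell=1/3$. Let $z_k$ be the normalized indicator of $S_k$, and put $X_k=z_kz_k^H$. If an exact cover exists, keep its slices and set the others to zero. This gives $d_F(\mathcal X,\mathbb L_2)^2\le q-m$.

Suppose that no exact cover exists, and let $\mathcal L\in\mathbb L_2$. Let $u_k,v_k$ be unit left and right singular vectors of $L_k$, or zero if $L_k=0$. Put
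$$t_k=\sum_{i\in S_k}|u_k(i)|^2,\qquad t'_k=\sum_{i\in S_k}|v_k(i)|^2 .$$
Then $\|X_k-L_k\|_F^2\ge1-t_kt'_k$. The leverage bounds give $\sum_kt_k\le m$.

If $t_k>5/6$, then $|u_k(i)|^2>1/6$ for every $i\in S_k$. Such triples are therefore pairwise disjoint, and there are at most $m-1$ of them. Since $t_k\le1$,
$$\sum_kt_k^2\le\tfrac56\sum_kt_k+\tfrac16(m-1)\le m-\tfrac16 .$$
The same holds for $t'_k$. By Cauchy–Schwarz, $\|\mathcal X-\mathcal L\|_F^2\ge q-m+1/6$. ∎

### A.6. Proof of Theorem 5.7

By the Lagrange conditions in each row, $\mathcal A$ minimizes $\|(Z-A)\Sigma\|_F$ subject to $\operatorname{lev}_i(\mathcal A)\le\ell$ for all $i$. Let $P^*$ be the column projection of a nearest point of $\mathbb L_\mu^{\rm col}$. Then $P^*Z$ is feasible, because $\|e_i^HP_k^*Z_k\|^2\le(P_k^*)_{ii}$. Hence
$$\|R\Sigma\|_F\le\|(I-P^*)X\|_F\le d_{\rm col}.$$

For $y$ in the range of $\Pi$, we have $\|Ay\|\ge\|Zy\|-\|Ry\|\ge(1-\theta)\|y\|$. Therefore
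$$P\preceq(1-\theta)^{-2}A\Pi A^H\preceq(1-\theta)^{-2}AA^H .$$
The same argument applies to $Q$, which proves the incoherence claim.

Since $(I-P)A\Pi=0$,
$$(I-P)Z=(I-P)\big[Z(I-\Pi)+R\Pi\big].$$
The projection $\Pi$ commutes with $R^HR$, and $R^HR\succeq\theta^2I$ on the range of $I-\Pi$. Thus
$$\|(I-P)X\|_F\le\theta^{-1}\|R(I-\Pi)\Sigma\|_F+\|R\Pi\Sigma\|_F\le\sqrt{1+\theta^{-2}}\,\|R\Sigma\|_F .$$
Combining both sides by (3) gives the first error bound.

If $d\le\theta\sigma(\mathcal X)$, then $\|R\|_2\le\theta$ and $\Pi=I$. The one-sided errors are then at most $d_{\rm col}$ and $d_{\rm row}$. Lemma A.1 gives the factor $\sqrt{1+\theta^2}$. ∎

### A.7. Proof of Corollary 5.8

Multiply each row with $\ell_i>\ell$ by $\sqrt{\ell/\ell_i}$, in every slice. The result lies in $\mathbb B_\mu$. Run Algorithm 1 with the linear function $f=\operatorname{Re}\langle U,\cdot\rangle$. Its output satisfies
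$$\operatorname{Re}\langle U,U'\rangle\ge\sum_i\min\{\ell_i,\sqrt{\ell\ell_i}\}.$$
The bound follows from $\|U-U'\|_F^2=2s-2\operatorname{Re}\langle U,U'\rangle$ and $\sum_i\ell_i=s$.

Cauchy–Schwarz in each row gives $\operatorname{Re}\langle U,U'\rangle\le\sum_i\sqrt{\ell\ell_i}$ for every $\mathcal U'\in\mathbb O_\mu$. This proves the equality case.

For the last statement, start the preserving variant at $(1+\epsilon)^{-1/2}\mathcal U\in\mathbb B_\mu$, with $X=UU^H$. ∎
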